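# Mean-field Equilibria of Prosumer Storage under Nonnegative Prices: A Short Existence Proof via Daily Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Battery owners who pay real-time electricity prices jointly move the prices to which each of them responds. Feng and Liu (2025) model this feedback as a mean-field game on a transmission network. Their main result is the existence of a mean-field equilibrium (MFE) in deterministic stationary policies. Its proof passes through complementarity theory, regularity of the optimal policy, and a fixed-point theorem for probability measures.

We give a short, self-contained proof that applies Kakutani's theorem once, on a finite-dimensional cube of daily charging cycles. We use their hypotheses on the dispatch problem (strongly convex quadratic costs, feasibility, and linear independence of active constraints) and assume that expected prices are nonnegative. This sign condition is missing from their statement, but their proof uses it in the stronger form of strict positivity. A three-node example shows that the statement is false without it. We also show that any MFE with strictly positive expected prices places all agents of a type on a single cycle.

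## 1 Introduction

Home batteries allow prosumers, customers who both produce and consume electricity, to shift demand across the hours of a day. One battery has no effect on locational marginal prices (LMPs), but a large fleet does. A basic question about decentralized operation is therefore whether some daily pattern of prices is reproduced by the prosumers' optimal responses to it. Feng and Liu (2025), hereafter FL, formalize such a pattern as an MFE. Their main result, Proposition 3 of their paper, asserts that one exists.

This paper makes three contributions. First, we give a simpler existence proof. Since the battery dynamics are deterministic, we may look for an equilibrium in which all agents of a type repeat the same daily cycle. A choice of cycles determines prices, and prices determine optimal infinite-horizon plans. The first day of each plan is a new candidate cycle. A fixed point of this correspondence yields an MFE. The argument needs no Lipschitz estimate, value iteration, uniqueness of optimal actions, or topology on measures.

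Second, we settle the role of the sign of prices. Besides FL's hypotheses on the dispatch problem, we assume that expected LMPs are nonnegative. FL do not list this condition, but the concavity argument in their Appendix A.2 takes the LMP to be strictly positive. We exhibit a market that meets all their stated hypotheses and has no MFE. Their proposition thus needs an additional hypothesis. Our version covers every case to which their argument applies, and it also allows zero prices. Third, we show that looking only at cycles loses nothing when expected prices are strictly positive, because the population distributions of every such MFE are point masses.

Section 2 discusses earlier work. Sections 3 and 4 describe the market and the prosumer's problem. Section 5 states the existence result, Section 6 gives the counterexample, and Section 7 concludes. The complete existence proof occupies Appendices A.1–A.3.

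## 2 Literature Review

Existence proofs for discrete-time mean-field games usually seek a fixed point among population distributions. The approach goes back to Jovanovic and Rosenthal (1988), and Więcek (2023) adapts it to several populations. Both allow agents in the same state to act differently. Light and Weintraub (2022) obtain equilibria in deterministic policies when the optimal policy is single-valued.

FL, the closest work, follow the latter route. They derive Lipschitz continuity of LMPs from a theorem on linear complementarity problems and prove weak continuity of expected prices in the population distribution. They then use two auxiliary concave functions, value iteration and the maximum theorem to argue that the optimal policy is unique and continuous. Finally, they invoke Theorem 3 of Light and Weintraub, which rests on the Schauder–Tychonoff theorem. We use FL's model but none of these results.

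Other studies treat storage equilibria in different models. Fabi et al. (2025) obtain mixed-strategy equilibria of an energy-sharing market from a planner's problem. Al Dandachly et al. (2026) study price-coordinated charging in continuous time with linear-quadratic agents. Hirth (2026) discusses equilibrium with convex battery problems and an increasing price function, including the difficulty of splitting identical batteries across hours by prices alone.

Our ingredients have classical sources. Finding a stationary optimal program as a fixed point of an optimal-policy correspondence is an idea from discounted growth theory, due to Sutherland (1970); see Khan and Mitra (1986) for that literature. We apply it to daily cycles and determine prices in the same fixed point. Describing storage by a convex cost of changing the stored level is also standard (Cruise et al. 2014), and Al Taha and Bitar (2024) study when losses preserve this convexity. Continuity of multipliers under linear independence is well known (see Hager 1979), and we include a direct proof. Our contribution to the existence proof is to show that these ingredients suffice for FL's game.

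## 3 Wholesale Market Operations

The network has $N$ nodes and $L$ lines. Given nodal demands $B=(B^1,\dots,B^N)$, the system operator solves the dispatch problem

$$
\begin{aligned}
\min_g\quad & C(g)=\sum_{n} C_n(g^n)\\
\text{subject to}\quad & \sum_n (g^n-B^n)\ge 0,\\
& -\widehat F_l\le \sum_n \mathrm{PTDF}_{l,n}\,(g^n-B^n)\le \widehat F_l && (l=1,\dots,L),\\
& 0\le g^n\le \widehat G_n && (n=1,\dots,N).
\end{aligned}\tag{1}
$$

Here $\mathrm{PTDF}_{l,n}$ are the power transfer distribution factors, and $\widehat F_l$ and $\widehat G_n$ are capacities. Let $\lambda$ be the multiplier of the balance constraint, and let $\overline\mu_l,\underline\mu_l$ be those of the upper and lower line limits. The LMP at node $n$ is

$$
P^n(B)=\lambda-\sum_l \mathrm{PTDF}_{l,n}\,(\overline\mu_l-\underline\mu_l).\tag{2}
$$

The following assumption collects the hypotheses of FL's existence result.

**Assumption 1.** Each $C_n$ is a strongly convex quadratic. All demand vectors that the agents' bids can produce lie in a set $\mathcal F_B$. For each $B\in\mathcal F_B$, problem (1) is feasible, and the gradients of the active constraints are linearly independent at every feasible point (LICQ).

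The set $\mathcal F_B$ cannot be read as the set of all feasible demands. At $B=g=\widehat G$ there are at least $N+1$ active constraints, so no market would satisfy the assumption under that reading.

**Proposition 1.** *Under Assumption 1, each $P^n$ is single-valued, bounded and continuous on $\mathcal F_B$.*

Appendix A.1 contains the proof.

## 4 A Prosumer's Decision Process

### 4.1 The Agents

Storage owners belong to finitely many types $\theta\in\Theta$. Type $\theta$ is located at node $n(\theta)$ and has total battery capacity $\overline C^\theta$. The hours of the day form the set $\mathcal H=\{1,\dots,H\}$. Hour indices are read modulo $H$, so hour $0$ is hour $H$.

*State and action.* An agent observes the hour and its state of charge $e\in[0,1]$. It chooses an action $a\in[-1,1]$, and its next state of charge is

$$
E(e,a)=\max\{0,\min\{1,e+a\}\}.\tag{3}
$$

*Efficiency.* The efficiency is $\eta(a)=\alpha_0+\alpha_d a$ for $a<0$ and $\eta(a)=\alpha_0-\alpha_c a$ for $a\ge0$. The parameters satisfy $\alpha_0\in(0,1)$ and $\alpha_c,\alpha_d\in(0,\alpha_0)$.

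*Energy bid.* Per unit of capacity, the agent bids $q+v(e,a)$. The net load $q$ is bounded and exogenous, with a law that depends on the type and the hour. The storage term is

$$
v(e,a)=\begin{cases}\eta(a)\max\{-e,a\}, & a<0,\\[2pt] \min\{1-e,a\}/\eta(a), & a\ge0.\end{cases}\tag{4}
$$

*Population profile.* A profile $p=(p_h^\theta)$ assigns to each type and hour a Borel probability distribution of $(e,a)$. Agents of a type share its capacity equally, so their storage bids add up to $\overline C^\theta$ times the mean of $v$. Demand in the infinite population is therefore

$$
B_h^n(p)=D_h^n+\sum_{\theta:\,n(\theta)=n}\overline C^\theta\int v\,dp_h^\theta .\tag{5}
$$

The random vector $D_h$ is the aggregate net load, including that of consumers without storage. It carries the weather uncertainty and does not depend on $p$.

*Payoff.* Type $\theta$ faces the expected price

$$\overline P_h^\theta(p)=\mathbb E\big[P^{n(\theta)}(B_h(p))\big].$$

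Its expected stage payoff per unit of capacity is $-\overline P_h^\theta(p)\,(\mathbb E[q]+v(e,a))$.

### 4.2 Dynamic Optimization and Optimal Paths

Fix a profile $p$ and a discount factor $\beta\in(0,1)$. The agent cannot influence the net-load term, so maximizing its payoff amounts to minimizing its storage cost. Starting from charge $e$ at hour $h$, the optimal cost is

$$
W_h^\theta(e;p)=\inf_{(a_t)}\sum_{t\ge0}\beta^t\,\overline P_{h+t}^\theta(p)\,v(e_t,a_t),\qquad e_0=e,\quad e_{t+1}=E(e_t,a_t).\tag{6}
$$

Randomized or history-dependent policies only average such sums and cannot do better. Separating the first action gives the Bellman equation

$$
W_h^\theta(e;p)=\inf_{a\in[-1,1]}\Big\{\overline P_h^\theta(p)\,v(e,a)+\beta\,W_{h+1}^\theta(E(e,a);p)\Big\}.\tag{7}
$$

Let $\Pi_h^\theta(e;p)$ be the set of minimizers in (7). This is FL's optimal policy mapping.

It is easier to optimize over charge levels than over actions. Define the energy drawn to change the level by $d\in[-1,1]$ as

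$$
c(d)=\begin{cases}\eta(d)\,d,& d<0,\\ d/\eta(d),& d\ge0.\end{cases}
$$

Let $Y$ be the set of sequences $y=(y_1,y_2,\dots)$ in $[0,1]$, which we call paths. With the convention $y_0=e$, put

$$
J_h^\theta(e,y;p)=\sum_{t\ge0}\beta^t\,\overline P_{h+t}^\theta(p)\,c(y_{t+1}-y_t).\tag{8}
$$

**Proposition 2.** *The function $c$ is Lipschitz and strictly convex. If $\overline P_h^\theta(p)\ge0$ for all $h$, then $W_h^\theta(e;p)=\inf_{y\in Y}J_h^\theta(e,y;p)$, and every minimizing path satisfies*

$$y_{t+1}-y_t\in\Pi_{h+t}^\theta(y_t;p)\qquad\text{for all }t\ge0.$$

Appendix A.2 contains the proof.

## 5 The Mean-field Game

### 5.1 Equilibrium: Definition and Existence

We use FL's equilibrium notion, with the consistency condition written in terms of image measures.

**Definition 1.** Borel policies $\pi_h^\theta:[0,1]\to[-1,1]$ and a profile $p$ form an MFE if the following hold for all $\theta$ and $h$.

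- *Optimality:* $\pi_h^\theta(e)\in\Pi_h^\theta(e;p)$ for every $e\in[0,1]$.
- *Consistency:* $p_{h+1}^\theta$ is the image of $p_h^\theta$ under $(e,a)\mapsto(e',\pi_{h+1}^\theta(e'))$, where $e'=E(e,\pi_h^\theta(e))$.

The next assumption is a weak form of the price positivity used in FL's proof.

**Assumption 2.** $\overline P_h^\theta(p)\ge0$ for all $\theta$, $h$ and $p$.

Realized prices may still be negative, since only their expectations are restricted.

**Proposition 3 (Existence of an MFE).** *Under Assumptions 1 and 2, an MFE exists. It can be chosen so that every $p_h^\theta$ is a point mass.*

Appendix A.3 derives this from Kakutani's theorem.

### 5.2 The Form of Equilibria

Point masses may look like a special kind of equilibrium. With strictly positive prices, the setting of FL's proof, there is no other kind.

**Proposition 4.** *Under Assumption 1, let $(\pi,p)$ be an MFE with $\overline P_h^\theta(p)>0$ for all $\theta$ and $h$. Then every $p_h^\theta$ is a point mass.*

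This result is proved in Appendix A.4 and is not needed for existence.

## 6 A Test Case with Negative Prices

Congestion can make an LMP negative even when all generation costs are increasing. Consider three nodes joined in a triangle by lines of equal reactance, with node 3 as the hub. Writing $u_n=g^n-B^n$, the flows on lines 1–2, 1–3 and 2–3 are

$$
\tfrac13(u_1-u_2),\qquad \tfrac13(2u_1+u_2),\qquad \tfrac13(u_1+2u_2).
$$

Line 1–3 has capacity $1/3$, and the other two have capacity $100$. Every generator has cost $C_n(g)=g^2/2$, and $\widehat G=(1,100,100)$.

There is one type of storage owner, at node 1, with $\overline C=1$ and $\eta(a)=(3-|a|)/4$. Let $\beta=1/2$ and $H=3$. The net loads are deterministic:

$$
D_1=D_2=(0,5,28),\qquad D_3=(0,20,28).
$$

**Proposition 5.** *This market satisfies Assumption 1 and always has positive total demand, but it has no MFE in the sense of Definition 1.*

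The reason is as follows. All batteries empty in hour 3, and their owners are paid to charge in hours 1 and 2. Because they are also paid for the energy lost in charging, they do all their charging in one of these two hours. Whichever hour the population selects, the other becomes more profitable. Appendix A.5 gives the full proof.

## 7 Conclusion and Future Research

Under FL's dispatch hypotheses and nonnegative expected prices, existence of an MFE reduces to a fixed point in dimension $|\Theta|H$. The reduction relies on continuous prices, deterministic battery dynamics, and a convex cost of changing the charge level. The sign condition cannot simply be removed.

We have not addressed FL's finite-population approximation or the convergence of their learning algorithm. The description of equilibria by cycles may be useful for the latter. Models in which noise enters the state of charge would need a different argument.

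## Appendix A. Proofs

### A.1 Proof of Proposition 1: continuity of LMPs

Write the constraints of (1) as $Ag\le b(B)$, where $A$ is fixed and $b$ is affine. The optimality conditions, which are necessary and sufficient, are

$$
\nabla C(g)+A^{\top}\nu=0,\qquad \nu\ge0,\qquad Ag\le b(B),\qquad \nu^{\top}(b(B)-Ag)=0.\tag{9}
$$

For $B\in\mathcal F_B$ there is exactly one optimal $g$, by compactness and strict convexity. The active rows of $A$ are linearly independent, so (9) determines $\nu$ from $\nabla C(g)$ through a linear map that depends only on the active set. There are finitely many active sets, and $g$ lies in a fixed box. Hence $(g,\nu)$ is unique and is bounded uniformly on $\mathcal F_B$.

If $B_k\to B$ in $\mathcal F_B$, every limit point of the bounded sequence $(g_k,\nu_k)$ satisfies (9) at $B$, and so equals $(g,\nu)$. Thus $\nu$ is continuous in $B$. By (2), each LMP is a fixed linear function of $\nu$. ∎

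### A.2 Proof of Proposition 2: reduction to paths

The function $c$ is continuous. Its derivative is $\alpha_0+2\alpha_d d$ for $d<0$ and $\alpha_0/(\alpha_0-\alpha_c d)^2$ for $d>0$. Both expressions are bounded and strictly increasing, and at $0$ the derivative jumps upward from $\alpha_0$ to $1/\alpha_0$. So $c$ is Lipschitz and strictly convex.

Given $(e,a)$, let $d=E(e,a)-e$. Then $v(e,a)=\eta(a)d$ if $a<0$, and $v(e,a)=d/\eta(a)$ if $a\ge0$. Since $d$ lies between $0$ and $a$, we have $\eta(d)\ge\eta(a)>0$. Therefore

$$
v(e,a)\ge c\big(E(e,a)-e\big),\quad\text{with equality if } e+a\in[0,1].\tag{10}
$$

With nonnegative prices, (10) shows that an action sequence costs at least the value of $J$ on the path it generates. Conversely, using the increments of a path as actions costs exactly $J$. Hence $W=\inf J$, and the increments of a minimizing path attain the infimum in (6).

Each of these increments is a minimizer in (7). Otherwise, switching to a strictly better action at that time and continuing nearly optimally would lower the total cost. ∎

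### A.3 Proof of Proposition 3: existence of an MFE

**Theorem (Kakutani 1941).** *Let $K\subset\mathbb R^m$ be nonempty, compact and convex. If a correspondence $\Phi$ from $K$ to $K$ has nonempty convex values and a closed graph, then $x\in\Phi(x)$ for some $x\in K$.*

*Cycles.* Let $K=[0,1]^{\Theta\times\mathcal H}$. A point $x\in K$ gives each type a daily cycle $(x_1^\theta,\dots,x_H^\theta)$, extended periodically, so that $x_0^\theta=x_H^\theta$. Let $p(x)$ be the profile whose $(\theta,h)$ component is the point mass at $(x_h^\theta,\,x_{h+1}^\theta-x_h^\theta)$.

For this profile the integral in (5) equals $c(x_{h+1}^\theta-x_h^\theta)$. By Proposition 1 and bounded convergence, the prices $\overline P_h^\theta(p(x))$ are bounded and continuous in $x$.

*The fixed point.* Give $Y$ the product topology, in which it is compact and metrizable. The series $J_h^\theta(e,y;p(x))$ converges uniformly, so it is continuous in $(e,y,x)$. It is convex in $y$, because $c$ is convex and prices are nonnegative. Its set of minimizers $M_h^\theta(e,x)\subset Y$ is therefore nonempty and convex. The graph of $M_h^\theta$ is compact, since it is defined by the closed conditions

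$$J_h^\theta(e,y;p(x))\le J_h^\theta(e,y';p(x))\qquad(y'\in Y).$$

Now keep the first day of each optimal path:

$$
\Phi(x)=\prod_{\theta\in\Theta}\Big\{(y_1,\dots,y_H):\ y\in M_0^\theta(x_0^\theta,x)\Big\}\subset K .
$$

The values of $\Phi$ are nonempty and convex, and its graph is a projection of a compact set. Kakutani's theorem gives $x\in\Phi(x)$. Each type thus has a minimizing path with $y_t=x_t^\theta$ for $t=0,\dots,H$. By Proposition 2,

$$
x_{h+1}^\theta-x_h^\theta\in\Pi_h^\theta\big(x_h^\theta;p(x)\big)\qquad\text{for all }\theta\text{ and }h.\tag{11}
$$

*The equilibrium.* Define

$$
\pi_h^\theta(e)=\begin{cases}x_{h+1}^\theta-e, & e=x_h^\theta,\\[2pt] \min\{y_1: y\in M_h^\theta(e,x)\}-e, & \text{otherwise.}\end{cases}
$$

Because the graph of $M_h^\theta$ is compact, the minimum is attained and is lower semicontinuous in $e$. So $\pi_h^\theta$ is Borel. Optimality holds at $x_h^\theta$ by (11), and at every other state by Proposition 2. The map in the consistency condition sends the atom of $p(x)_h^\theta$ to $(x_{h+1}^\theta,\,x_{h+2}^\theta-x_{h+1}^\theta)$, which is the atom of $p(x)_{h+1}^\theta$. Hence $(\pi,p(x))$ is an MFE. ∎

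### A.4 Proof of Proposition 4: the form of equilibria

Fix a type, and write $\rho_t=\overline P_t^\theta(p)>0$ and $J=J_0^\theta(\cdot,\cdot\,;p)$. Let $y^e$ be the path generated by $\pi$ from charge $e$ at hour $0$. Since $W$ is bounded, iterating (7) shows that $\pi$ attains (6). By (10) and Proposition 2, $y^e$ minimizes $J(e,\cdot)$. It is the only minimizer, because $c$ is strictly convex and the increments determine the path.

We first compare paths by the standard lattice exchange argument (cf. Topkis 1978). Take the pointwise minimum and maximum of $y^e$ and $y^1$, which start from $e$ and $1$ respectively. At each time, their increments lie between those of $y^e$ and $y^1$ and have the same sum. By convexity of $c$, the two new paths together cost no more than the old ones, so both are optimal. Uniqueness gives $y^e\le y^1$.

Next we show that $y^1$ reaches $0$. Suppose that $y_t^1>0$ for all $t$. As the path stays in $[0,1]$, there is an $s$ with $y_{s+1}^1-y_s^1>-1/4$. On $[-1/4,1]$ the slopes of $c$ are at least $\alpha_0/2$. Let $\ell$ be a Lipschitz constant of $c$, and choose $k\ge1$ with

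$$\beta^k\ell\max_t\rho_t<\tfrac12\alpha_0\min_t\rho_t .$$

Lower $y_{s+1}^1,\dots,y_{s+k}^1$ by a sufficiently small $\varepsilon>0$. Only two increments change. The first saves at least $\tfrac12\varepsilon\beta^s\alpha_0\min_t\rho_t$, and the second adds at most $\varepsilon\beta^{s+k}\ell\max_t\rho_t$. This contradicts optimality.

So there is a time $\tau$ with $y_\tau^e=0$ for every $e$. By consistency, the state of charge under $p_\tau^\theta$ is $0$ almost surely. Consistency then makes $p_{\tau+1}^\theta,\dots,p_{\tau+H}^\theta$ point masses, and these cover all hours. ∎

### A.5 Proof of Proposition 5: nonexistence with negative prices

*Assumption 1.* In this example $c$ is strictly increasing, with $c(-1)=-1/2$ and $c(1)=2$. By (4) and (10),

$$-\tfrac12\le v(e,a)\le2(1-e).$$

Hence $z_h=\int v\,dp_h$ lies in $[-1/2,2]$, and all demands lie in

$$\mathcal F_B=[-\tfrac12,2]\times[5,20]\times\{28\}.$$

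On this set total demand is positive, and $u=(-B^1,2B^1,-B^1)$ is feasible.

At any feasible point, $u_1\in[-2,3/2]$ and $|2u_1+u_2|\le1$. It follows that $u_2\in[-4,5]$ and $|u_1+u_2|\le3$. So lines 1–2 and 2–3 are slack, $g^2\in[1,25]$, and $g^3\ge25$. If the balance constraint binds, then also $g^3\le31$. Up to scaling, the active gradients are therefore distinct members of

$$\{(1,0,0),\ (2,1,0),\ w\},$$

where $w$ is either $(1,1,1)$ or $(0,0,1)$. Thus LICQ holds.

*Prices.* We claim that the optimal dispatch and the price at node 1 are as follows, where $z=z_h$.

| Hour | $g$ | $P^1$ |
|---|---|---|
| 1, 2 | $(0,\ 6+2z,\ 27-z)$ | $-5(3-z)$ |
| 3 | $(1,\ 19+2z,\ 28-z)$ | $5(2+z)$ |

In both rows the balance constraint and the upper limit of line 1–3 bind. Give them the multipliers $\lambda=g^3>0$ and $\overline\mu=3(g^3-g^2)>0$. Then (2) yields $P^3=g^3$, $P^2=g^2$ and $P^1=2g^2-g^3$. Generator 1 is at its lower bound with $P^1<C_1'(0)$ in the first row, and at its upper bound with $P^1>C_1'(1)$ in the second. So (9) holds.

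For any profile, the three hourly prices are thus $-r_1,-r_2,r_3$, with all $r_h>0$ and $r_h=5(3-z_h)$ for $h=1,2$.

*Optimal actions.* Fix a profile, and write (7) as $W_h=T_hW_{h+1}$. Let $f$ be bounded and nondecreasing.

1. By (10) and the strict monotonicity of $c$, we have $T_3f(e)=r_3c(-e)+\beta f(0)$, and every minimizing action empties the battery. This function decreases in $e$.
2. In $T_2T_3f(e)$, the action $a=1$ minimizes both the stage cost and the continuation cost. Hence $T_2T_3f(e)=-2r_2(1-e)+\text{const}$, and every minimizer has $v(e,a)=2(1-e)$.
3. Since $2\beta=1$,
$$T_1T_2T_3f(e)=\inf_a\big\{-r_1v(e,a)-r_2(1-E(e,a))\big\}+\text{const}.$$
This is nondecreasing in $e$, because $v(\cdot,a)$ is nonincreasing and $E(\cdot,a)$ is nondecreasing.

The operator $T_1T_2T_3$ is a contraction in the supremum norm, with fixed point $W_1$. Iterating it from $f=0$ shows that $W_1$ is nondecreasing. Statements 1–3 therefore apply with $f=W_1$.

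*No equilibrium.* Suppose that an MFE exists. By statement 1, all agents begin hour 1 empty. They take the same action $\pi_1(0)$ and reach the same level $y=\max\{\pi_1(0),0\}$. Hence $z_1=c(y)$, and $z_2=2(1-y)$ by statement 2. By statement 3, with $r_1$ and $r_2$ held fixed, $y$ maximizes

$$r_1c(y)+r_2(1-y)$$

over $[0,1]$. This function is strictly convex, so $y\in\{0,1\}$. Its values at $0$ and $1$ are $r_2$ and $2r_1$.

If $y=1$, then $(r_1,r_2)=(5,15)$, and $y=0$ is strictly better. If $y=0$, then $(r_1,r_2)=(15,5)$, and $y=1$ is strictly better. Both cases contradict optimality. ∎
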